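# Smooth Pairwise Shaping Advice Can Dispense with Anchors in the Plane, but Not in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative navigation, $N$ agents must cover $N$ landmarks, and it does not matter which agent takes which landmark. The shaping advice that Xiao, Ramasubramanian and Poovendran use for this task nevertheless *anchors* each agent to a landmark chosen in advance. We ask whether anchors can be replaced by smooth pairwise attraction and repulsion without creating local maxima of the potential that leave a landmark uncovered. The answer depends on the dimension. In the plane, we construct one real-analytic pair interaction that has no such traps for any number of agents, and whose gradient flow covers the landmarks from almost every placement. In three dimensions, we prove that no smooth pair interaction is free of traps for all team sizes, with no assumption of symmetry or nondegeneracy. If the potential is maximized exactly at the coverings, traps occur for every $N\ge3$ and for an open set of landmark positions. The same failure holds for translation-invariant interactions in the plane, and for isotropic interactions in all higher dimensions.

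## I. Introduction

Agents that learn from sparse rewards can act for a long time before the environment tells them anything. Potential-based shaping fills this gap by rewarding increases of a potential function [3], [4]. The method SAM of Xiao, Ramasubramanian and Poovendran [1] supplies such *shaping advice* to multi-agent actor-critic learning. Early in training, the potential is the only guide that the agents have.

One task studied in [1] is cooperative navigation [2], in which agents at $x_1,\dots,x_N$ must cover landmarks at $L_1,\dots,L_N$. The uniform advice used there has the potential
$$\phi=\alpha\exp\Big(-\beta\sum_j|x_j-L_j|\Big),$$
which anchors agent $j$ to landmark $j$. The authors note that this depends on an arbitrary ordering, and that agents without anchors may wander between landmarks.

It is natural to try to remove the ordering by letting every landmark attract every agent, while the agents repel each other. In this paper, we ask whether a smooth interaction of this kind can guide teams of every size to the landmarks. Our contributions are as follows.

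- In the plane, we construct a single analytic interaction whose potential has no spurious local maximum, for every $N$ and every placement of landmarks in the arena (Theorem IV.2).
- In $\mathbb R^3$, we prove that every smooth interaction fails (Theorem V.11).
- We prove that translation-invariant interactions fail in the plane, and that isotropic interactions fail in every dimension $d\ge4$. In particular, no smooth interaction that depends only on distance works in any dimension $d\ge2$.

Section II reviews related work, and Section III defines the advice that we study. Section IV treats the plane, and Section V proves the impossibility results. Section VI gives examples, and Section VII concludes.

## II. Related Work

Potentials with no spurious optima go back to the navigation functions of Koditschek and Rimon [5]. Kloder and Hutchinson [6] represented an unlabeled planar formation by the coefficients of a complex polynomial, and planned paths in coefficient space. Our planar construction starts from their representation. It also uses the known principle that an open parameterization creates no new local minima [7]. The additions here are one interaction that serves all $N$, and convergence of the gradient flow in the agents' own positions. Swarms have been controlled through their moments in [8], [9], where the goal is to match a prescribed list of moments.

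Panigrahy, Sachdeva and Zhang [10] asked when moving electrons match themselves to fixed protons. They used Earnshaw's theorem for singular harmonic potentials. They also built a bounded potential for which, with adjustable charges, at least one particle reaches a target, and then proceeded one particle at a time. In comparison, we consider smooth interactions, unit charges, and simultaneous motion.

The cost underlying our advice turns out to be a maximum mean discrepancy (MMD) [11]. Benign MMD landscapes were established for certain Gaussian models in [12]. Coulomb and energy kernels were analyzed on the space of probability measures in [13], [14], and overparameterized weighted particles were studied in [15]. Spurious optima are known for other particular matching losses [16], [17]. Sums of smooth features are also known to admit no bi-Lipschitz bound on multisets [18]. That obstruction is present in the plane as well, so by Theorem IV.2 it does not force traps. We know of no earlier result that forces spurious minima for every smooth kernel, or that separates two dimensions from three.

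Our negative results use the classical theory of osculating spaces and fundamental forms [19]. Two steps of the proof are instances of the integrability of characteristics [20], and we verify them directly.

## III. Background

This section fixes notation and defines the ways in which advice can fail. Throughout, *smooth* means $C^\infty$.

### A. Cooperative Navigation

Let $d\ge2$, and let the arena $\mathbb B$ be the open unit ball of $\mathbb R^d$. The landmarks $L\in\mathbb B^N$ are distinct, and the agents are at $x\in(\mathbb R^d)^N$. We call $x$ a *covering* if it is a permutation of $L$.

With look-ahead advice from a potential $\phi(s)$, an actor in SAM multiplies its score function by
$$r_t+\gamma\phi(s_{t+1})+\gamma V(s_{t+1})-V(s_t).$$
Suppose the reward and the critic are still zero, and the actions are small Gaussian displacements. To first order, the expected update then moves the mean action of agent $i$ along $\nabla_{x_i}\phi$. This motivates our study of the landscape of $\phi$. Our theorems concern this landscape, and make no claim about the eventual limit of actor-critic training.

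### B. Pair Advice

**Definition III.1.** *Pair advice* is a family of potentials $\phi_N=\alpha\exp(-\beta E_N)$, for $N\ge2$, where $\alpha,\beta>0$ and
$$E_N(x;L)=\sum_{i\ne j}g(x_i,x_j)+\sum_{i,j}f_N(x_i,L_j)+b_N(L).\tag{1}$$
The *interaction* $g$ is smooth, symmetric and independent of $N$, and each $f_N$ is smooth. The advice is *faithful* if the coverings minimize $E_N(\cdot\,;L)$ for all $N$ and $L$. We then choose $b_N$ so that the minimum is zero.

Terms that depend on a single agent can be absorbed into $f_N$. Local maxima of $\phi_N$ are local minima of $E_N$, and the two gradient flows agree up to a change of time.

**Definition III.2.** A *trap* is a local minimizer of $E_N(\cdot\,;L)$ that is not a covering. Faithful advice is *blind* if, for every sufficiently large $N$, we have $E_N(x;L)=0$ for some $L$ and some $x$ that is not a covering. It has *deep traps for $N$ agents* if, for every $\eta\in(0,1)$, there are a compact set $K\subset\mathbb B^N$ and a nonempty open set of $L$ for which $K$ contains no covering and
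$$\min_K E_N(\cdot\,;L)<\eta\,\min_{\partial K}E_N(\cdot\,;L).\tag{2}$$

Both failures produce traps. Under (2), there is an open set of starting points from which no continuous path of nondecreasing potential leaves $K$. Gradient ascent therefore fails with positive probability when agents and landmarks are placed uniformly at random.

## IV. Pair Advice in the Plane

This section constructs planar advice that has no traps, and then analyzes its gradient flow.

### A. The Advice

Identify $\mathbb R^2$ with $\mathbb C$, and let $p_k(z)=\sum_i z_i^k$. For weights $\rho_k>0$, set
$$E_N(z;L)=\sum_{k\ge1}\rho_k\,|p_k(z)-p_k(L)|^2.\tag{3}$$
This has the form (1), with
$$g(z,z')=\operatorname{Re}\sum_{k\ge1}\rho_k(z\bar z')^k,\qquad f_N(z,z')=\frac{g(z,z)}N-2g(z,z').$$

By Newton's identities and continuity of roots, the map $p=(p_1,\dots,p_N):\mathbb C^N\to\mathbb C^N$ is onto, proper and open, and its fibers are the permutation orbits. Moreover, $p_k=P_{k,N}(p)$ for polynomials $P_{k,N}$. Define the compact convex set
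$$\mathcal K_N=\{p\in\mathbb C^N:\ |p_k|\le 2N/\sqrt{\rho_k}\ \text{ for }k\le N\}.$$
It depends only on $\rho_1,\dots,\rho_N$. We can therefore take $\rho_1=1$ and choose $\rho_k>0$ inductively so that
$$\rho_k\le\rho_{k-1}/k,\qquad \rho_k\max_{\mathcal K_N}\|DP_{k,N}\|^2\le2^{-k}\rho_N\quad\text{for all }N<k.\tag{4}$$
Since $\rho_k\le1/k!$, the interaction is real-analytic. It is invariant under $O(2)$.

### B. Analysis

We first recall two standard facts.

**Lemma IV.1** ([21], [22]). *Let $E$ be real-analytic on $\mathbb R^n$, and suppose all forward trajectories of $\dot x=-\nabla E$ are bounded. Then each trajectory converges to a critical point. The starting points for which the Hessian at the limit has a negative eigenvalue form a null set.*

**Theorem IV.2.** *The advice (3)–(4) is faithful, and has no trap for any $N$ and any $L\in\mathbb B^N$. For almost every $L$ and almost every starting point, the flow $\dot z=-\nabla E_N$ converges to a covering, and no two agents ever coincide.*

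*Proof.* Faithfulness is clear. Differentiating $E_N(tz;L)$ at $t=1$, and using $\sum_k k\rho_k<3$, gives
$$\langle\nabla E_N,z\rangle\ge\sum_k k\rho_k\big(|p_k(z)|^2-|p_k(L)|^2\big)\ge\sum_k k\rho_k|p_k(z)|^2-3N^2.$$
This is positive unless $p(z)$ lies in the interior of $\mathcal K_N$. Hence trajectories are bounded, and $p$ maps every critical point into that interior. The point $q=p(L)$ lies there as well.

Let $\Psi(p)=(\sqrt{\rho_k}P_{k,N}(p))_{k\ge1}\in\ell^2$, so that $E_N=\mathcal E(p,q):=\|\Psi(p)-\Psi(q)\|^2$. We use real inner products. The first $N$ coordinates of $\Psi$ are $\sqrt{\rho_k}\,p_k$, and (4) controls the others. Thus
$$\langle D\Psi(p)v,D\Psi(p')v\rangle\ge\tfrac12\rho_N|v|^2\qquad(p,p'\in\mathcal K_N).$$
Put $w(p,q)=\nabla_p\mathcal E(p,q)$. Integrating along the segment from $q$ to $q'$ yields
$$\langle w(p,q)-w(p,q'),\,q'-q\rangle\ge\rho_N|q-q'|^2\qquad(p,q,q'\in\mathcal K_N).\tag{5}$$
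Taking $q'=p$ shows that $w(p,q)\ne0$ whenever $p\ne q$. If $z$ is a local minimizer of $E_N$, then $p(z)$ is a local minimizer of $\mathcal E(\cdot,q)$, because $p$ is open. So $p(z)=q$, and $z$ is a covering.

Now let $z$ be a critical point that is not a covering, and put $U(\zeta)=\sum_{k\le N}\bar w_k\zeta^k$. We have $dE_N=\operatorname{Re}\sum_iU'(z_i)\,dz_i$, so $U'$ vanishes at every $z_i$. Since $U'$ is nonzero and has degree less than $N$, the point $z$ has $r<N$ distinct entries. Let $a$ be a repeated entry. Moving two agents from $a$ to $a\pm\epsilon$ changes $E_N$ by
$$\operatorname{Re}\big(U''(a)\epsilon^2\big)+O(|\epsilon|^4).$$
The Hessian therefore has a negative eigenvalue unless $U''(a)=0$.

In the exceptional case, $U'$ has $r+1$ prescribed zeros, counted with multiplicity. The pair $(p,w)$ then lies in one of finitely many smooth families with $r+(N-r-1)=N-1$ complex parameters. By (5), the map $(p,q)\mapsto(p,w)$ is a diffeomorphism from the interior of $\mathcal K_N^2$ onto an open set. Hence the exceptional $q$ form a null subset of $\mathbb C^N$. The exceptional $L$ also form a null set, since $p$ is a local diffeomorphism at tuples of distinct points. For all other $L$, Lemma IV.1 gives convergence to a covering from almost every starting point.

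Finally, each set $\{z_i=z_j\}$ is invariant under the flow by symmetry. By uniqueness of solutions, a trajectory that starts outside it never enters it. ∎

The rapid decay in (4) serves only to handle all $N$ at once. For a fixed $N$, one can truncate (3) at $k=N$ and use any positive weights. Then $\Psi$ is linear, and the same argument applies.

## V. Pair Advice in Space

This section proves the impossibility results. We represent faithful advice by a feature map, and give two ways of building a trap from its derivatives at one point. We then show that, in three dimensions, one of them always applies.

### A. Feature Maps

**Lemma V.1.** *For faithful pair advice, there are a real Hilbert space $H$ and a smooth map $\psi:\mathbb B\to H$ such that, for all $N$ and all $x,L\in\mathbb B^N$,*
$$E_N(x;L)=\|\sigma(x)-\sigma(L)\|^2,\qquad\sigma(x):=\sum_i\psi(x_i).$$
*For nonzero multi-indices $\mathbf a,\mathbf b$, we have $\langle\partial^{\mathbf a}\psi(x),\partial^{\mathbf b}\psi(y)\rangle=\partial_x^{\mathbf a}\partial_y^{\mathbf b}g(x,y)$.*

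*Proof.* Let $\nu$ put mass $1$ at each $x_i$ and mass $-1$ at each $L_j$, and let $Q=\iint g\,d\nu\,d\nu$. Up to a function of $L$, the difference $E_N-Q$ equals $\sum_{i,j}\tilde f(x_i,L_j)$, where
$$\tilde f(x,y)=f_N(x,y)+2g(x,y)-g(x,x)/N.$$
Both $E_N$ and $Q$ are stationary at $x=L$. Hence $\sum_j\nabla_1\tilde f(L_1,L_j)=0$, and by continuity this also holds for repeated landmarks. Taking $L=(x,\dots,x)$ and then $L=(x,y,\dots,y)$ gives $\nabla_1\tilde f=0$ on $\mathbb B^2$. Both $E_N$ and $Q$ vanish at $x=L$, so $Q=E_N\ge0$.

This holds for all $N$. By scaling and continuity, $\iint g\,d\nu\,d\nu\ge0$ for every finitely supported $\nu$ on $\mathbb B$ of total mass zero. The kernel $g(x,y)-g(x,0)-g(0,y)+g(0,0)$ is thus positive semidefinite. We take $\psi$ to be its canonical feature map, which is smooth because the kernel is smooth [23, Sec. 4.3]. ∎

Call $\psi$ *rich* if the image of every smooth embedded arc spans an infinite-dimensional space.

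**Lemma V.2.** *If $\psi$ is not rich, then the advice is blind.*

*Proof.* Suppose the image of an arc spans a space of dimension $m$. Increasing $(m+1)$-tuples on the arc form an open subset of $\mathbb R^{m+1}$. By invariance of domain, $\sigma$ is not injective on this set. So two different sets of $m+1$ points have the same $\sigma$. Adding common points to both gives the claim for all $N>m$. ∎

In Subsections B–D, we assume that $\psi$ is rich.

### B. Relations Among Derivatives

Fix smooth coordinates on an open subset of $\mathbb B$, and give $\partial_1,\dots,\partial_d$ positive integer weights $w_1,\dots,w_d$. Let $\mathcal P=\bigoplus_k\mathcal P_k$ be the polynomial ring $\mathbb R[\partial_1,\dots,\partial_d]$, graded by weight. We identify $v\in\mathbb R^d$ with $\sum_av_a\partial_a$, and write $\mathcal V$ for the space of these linear forms. At a point $c$, put $H_0(c)=0$ and, for $k\ge1$,
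$$H_k(c)=\sum_{j=1}^k\mathcal P_j\psi(c),\qquad I_k(c)=\{P\in\mathcal P_k:\ P\psi(c)\in H_{k-1}(c)\}.$$
Let $I(c)=\bigoplus_{k\ge1}I_k(c)$.

**Lemma V.3.** *There is a dense set of points $c$, called generic, with the following properties.*

1. *Each $I_k$ varies smoothly near $c$, and $I(c)$ is an ideal.*
2. *There are no $k\ge0$ and nonzero $v\in\mathcal P_1$ with $v\mathcal P_k\subset I(c)$.*
3. *If all weights are $1$, then every $e\in\mathcal V$ outside a finite union of proper subspaces is regular, meaning that $e^kv\notin I(c)$ for all $k\ge0$ and all nonzero $v\in\mathcal V$.*

*Proof.* The rank of a smooth family of linear maps on a finite-dimensional space is locally constant on a dense open set. So each $H_k$, each $I_k$, and each space
$$T_k=\{v\in\mathcal P_1:\ v\mathcal P_k\subset I_{k+1}\}$$
forms a smooth bundle locally on a dense open set. We take $c$ in the intersection of these sets, which is dense by Baire's theorem.

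An element $P\in I_k(c)$ extends to an identity $P(x,\partial)\psi=P'(x,\partial)\psi$ near $c$. Here the coefficients are smooth, and the terms of $P'$ have weights between $1$ and $k-1$. Applying $\partial_a$ shows that $\partial_aP\in I_{k+w_a}(c)$. This proves 1.

A nonzero element of $T_k(c)$ extends to a nonvanishing vector field $X$ with values in $T_k$. Differentiation along $X$ preserves sections of $H_k$, and $X\psi\in H_k$. Along an integral curve, $H_k$ is therefore constant and contains the velocity of $\psi$. This contradicts richness and proves 2.

For 3, consider the saturation $\bar I=\{P:\ P\mathcal P_k\subset I(c)\text{ for some }k\}$. By 2, it contains no nonzero linear form. Since it is saturated, none of its finitely many associated primes contains all of $\mathcal V$. Any $e$ outside these primes is a nonzerodivisor modulo $\bar I$, and is therefore regular. ∎

### C. Traps for Two or Three Agents

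**Definition V.4.** A point $c$ *traps $n$ agents* if the following holds for every $\eta>0$ and all small $\delta>0$. There are $n$ distinct landmarks $L$, and a compact set $K\subset\mathbb B^n$ containing no covering, with all positions within $O(\delta)$ of $c$, such that
$$B:=\min_{\partial K}\|\sigma-\sigma(L)\|\ge a\delta^6,\qquad\min_K\|\sigma-\sigma(L)\|<\eta B.$$
The constant $a>0$ and the implied constant may depend on $\eta$, but not on $\delta$.

We first show that further agents cannot undo such a trap.

**Lemma V.5.** *If some point traps $n$ agents, then the advice has deep traps for every $N\ge n$.*

*Proof.* Let $F'\subset H$ be finite-dimensional. Every open set contains a point where $d\psi$ is injective modulo $F'$. Otherwise, on an open set of constant rank, there would be a nonvanishing vector field $X$ with $X\psi\in F'$, contrary to richness.

Let $F$ be the span of the derivatives of $\psi$ of orders $1$ to $6$ at the trapping point $c$. By induction, choose distinct points $y_{n+1},\dots,y_N\ne c$ such that the map $Su=\sum_jd\psi(y_j)u_j$ is injective modulo $F$.

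For $x\in K$, the vector $\sigma(x)-\sigma(L)$ lies within $O(\delta^7)$ of $F$. Also, $\sigma(y+u)-\sigma(y)=Su+O(|u|^2)$. Hence there are $\theta,r>0$, independent of $\eta$ and $\delta$, such that for $|u|\le r$,
$$\|\sigma(x,y+u)-\sigma(L,y)\|\ge\theta\big(\|\sigma(x)-\sigma(L)\|+|u|\big)-O(\delta^7).$$
For small $\delta$, the left side is at least $\theta B/2$ on the boundary of $K\times\{|u|\le r\}$. It is less than $\eta B$ at some point with $u=0$. This product set contains no covering of $(L,y)$, since its first $n$ agents would have to cover $L$. As $\eta$ is arbitrary, (2) follows. Both (2) and the absence of coverings persist when the landmarks are moved slightly. ∎

The first construction places three landmarks in a shallow V, with the agents near its mirror image. We regard a quadratic $M$ as a symmetric bilinear form on covectors, so that $v^2(\xi,\zeta)=\xi(v)\zeta(v)$.

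**Lemma V.6.** *Use unit weights. Let $c$ be generic and $e$ be regular. Suppose there are nonzero covectors $\xi,\zeta$ with $\xi(e)=\zeta(e)=0$, and with $M(\xi,\zeta)=0$ for all $M\in I_2(c)$. Then $c$ traps three agents.*

*Proof.* Put $m_{\pm1}=1$ and $m_0=-2$. Parameterize triples bijectively by $p=(u_0,u_1,b)\in\mathcal V^3$ through
$$x_j(p)=c+j\delta e+m_j\delta^2b+\tfrac j2\delta^3u_1+\tfrac13\delta^4u_0,\qquad j=-1,0,1.$$
Taylor's theorem gives, locally uniformly in $p$,
$$\delta^{-4}\big(\sigma(x(p))-\sigma(x(0))\big)\longrightarrow\Gamma(p):=(u_0+eu_1+e^2b+3b^2)\psi(c).$$
The map $\Gamma$ is proper. Indeed, since $e$ is regular, a bound on $\Gamma$ modulo $H_2$ bounds $b$. A bound modulo $H_1$ then bounds $u_1$, and finally $u_0$ is bounded.

By the hypothesis and regularity, there is a bounded linear functional $\ell$ that vanishes on $H_1$ and on $e^2\mathcal V\psi(c)$, and satisfies $\ell(M\psi(c))=M(\xi,\zeta)$ for $M\in\mathcal P_2$. Then $\ell(\Gamma(p))=3\xi(b)\zeta(b)$.

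Choose $h$ with $\xi(h)>0$ and $\zeta(h)\ne0$. Place the landmarks at $x(p_+)$, where $p_+=(0,0,th)$ and $t>0$. Let $K$ be the image of the half-ball $\{|p|\le R,\ \xi(b)\le0\}$.

On the flat face of this half-ball,
$$\|\Gamma-\Gamma(p_+)\|\ge3t^2|\xi(h)\zeta(h)|/\|\ell\|.$$
By properness, the same bound holds on the round face when $R$ is large. On the other hand, the half-ball contains $-p_+$, and
$$\|\Gamma(-p_+)-\Gamma(p_+)\|=2t\,\|e^2h\psi(c)\|.$$
The ratio of these quantities is $O(1/t)$. We choose $t$ large, then $R$ large, and then $\delta$ small, obtaining a barrier $B$ of order $\delta^4$. The set $K$ contains no covering, because $p_+$ lies outside the half-ball and the parameters of its nontrivial permutations tend to infinity as $\delta\to0$. ∎

The second construction uses two different pairs whose features agree to high order. For $v\in\mathcal V$, let $\kappa_k(v)$ be the part of weight $k$ of the formal series
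$$\log\cosh v=\frac{v^2}2-\frac{v^4}{12}+\frac{v^6}{45}-\cdots,$$
taken modulo $I_k(c)+(\mathcal V\cap\mathcal P_k)$. We write $\kappa_{\le m}$ and $\kappa_{<m}$ for the corresponding lists.

**Lemma V.7.** *Use any coordinates and weights. Let $c$ be generic with $\mathcal V\cap I(c)=0$, and let $\max_aw_a<m\le6$. Suppose $v,v'\in\mathcal V$ satisfy $v'\ne0$, $v\ne\pm v'$, and:*

1. *$\kappa_{\le m}(v)=\kappa_{\le m}(v')$;*
2. *$v$ is isolated in its fiber of $\kappa_{\le m}$;*
3. *the map $(y,y')\mapsto\kappa_{<m}(y)-\kappa_{<m}(y')$ is a submersion at $(v,v')$.*

*Then $c$ traps two agents.*

*Proof.* Let $\Lambda_\delta=\operatorname{diag}(\delta^{w_a})$. Parameterize pairs by $p=(u,y)$ through $x_\pm(p)=c+\Lambda_\delta(u\pm y)$. Let $\Pi_k$ be the orthogonal projection onto $H_k\ominus H_{k-1}$, a space that we identify with $\mathcal P_k/I_k$. Set
$$\Phi_\delta(p)=\Big(\delta^{-k}\,\Pi_k\big(\tfrac12\sigma(x(p))-\psi(c)\big)\Big)_{k=1}^m.$$
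By Taylor's theorem, $\Phi_\delta\to\Phi_0$ in $C^1$ on compact sets, where $\Phi_0(u,y)$ lists the parts of weights $1,\dots,m$ of $\exp(u)\cosh y$ in $\mathcal P/I$. The component of $\frac12\sigma(x(p))-\psi(c)$ orthogonal to $H_m$ is $O(\delta^{m+1})$.

The truncated logarithm is an invertible polynomial change of variables that is triangular in the weight. It turns $\Phi_0$ into $u+\log\cosh y$. Moreover, $\mathcal V$ embeds in the part of $\mathcal P/I$ of weight below $m$. The three hypotheses therefore give points $p=(u,v)$ and $p'=(u',v')$ with these properties:

- $\Phi_0(p)=\Phi_0(p')$;
- $p$ is isolated in its fiber of $\Phi_0$;
- the part of $\Phi_0(p)-\Phi_0(p')$ of weight below $m$ is a submersion in $(p,p')$.

By the implicit function theorem, there are $(p_\delta,p'_\delta)\to(p,p')$ such that $\Phi_\delta(p_\delta)$ and $\Phi_\delta(p'_\delta)$ agree in all weights below $m$. Put $L=x(p'_\delta)$. These landmarks are distinct because $v'\ne0$, and
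$$\|\sigma(x(p_\delta))-\sigma(L)\|=o(\delta^m).$$
Let $K$ be the image of a closed ball about $p$ that avoids $(u',\pm v')$ and the rest of the fiber of $p$. For small $\delta$, it contains no covering. On its boundary,
$$\|\sigma-\sigma(L)\|\ge2\delta^m\,|\Phi_\delta-\Phi_\delta(p'_\delta)|\ge a\delta^m$$
for some $a>0$. ∎

### D. Analysis in Three Dimensions

Let $d=3$. The two constructions with unit weights leave only three possible systems of second-order relations.

**Proposition V.8.** *Suppose that no point traps two or three agents. Then, on some open set, $d\psi$ is injective and there is a smooth frame $X,Y,Z$ in which $I_2$, for unit weights, is one of*
$$\text{(A)}\ \ \langle X^2,\,XY,\,Y^2-XZ\rangle,\qquad\text{(B)}\ \ \langle X^2-Y^2,\,XY\rangle,\qquad\text{(B}'\text{)}\ \ \langle X^2,\,XY,\,Y^2\rangle.$$

*Proof.* Fix a generic point and a regular $e$. Since $e\mathcal V\cap I_2=0$, we have $\dim I_2\le3$. Let $e^\perp$ be the plane of covectors that vanish on $e$.

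*Case $\dim I_2\le1$.* For any nonzero $\xi\in e^\perp$, the hypothesis of Lemma V.6 imposes at most one linear condition on $\zeta\in e^\perp$. That lemma applies, so this case is excluded.

*Case $\dim I_2=2$.* Suppose some nonzero $M\in I_2$ has rank one, or has two eigenvalues of the same sign. Then we can choose a regular $e$ such that $M$ is semidefinite on $e^\perp$. This restriction is nonzero, because $M\notin e\mathcal V$. The three-dimensional space $\operatorname{Sym}^2(e^\perp)$ contains a nonzero tensor that annihilates $I_2$. Since this tensor annihilates $M$, it is not definite, and so it factors as $\xi\zeta$. Lemma V.6 again applies.

Thus every nonzero element of $I_2$ is indefinite of rank two. Take a basis $M_1,M_2$ of $I_2$. The range of each is a plane in $\mathcal V$.

If the two planes differ, let $X$ span their intersection. Write $M_i=a_iY_i^2+2b_iY_iX+c_iX^2$ in a basis $Y_1,X,Y_2$. Then
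$$0\equiv\det(sM_1+tM_2)=s^2t\,a_2(a_1c_1-b_1^2)+st^2\,a_1(a_2c_2-b_2^2).$$
This forces $a_1=a_2=0$, so $X$ divides both quadratics. Lemma V.6 then applies with $\xi=\zeta$ vanishing on $e$ and $X$.

The two planes therefore coincide. Within the symmetric square of this plane, $I_2$ is the annihilator of a single quadratic form. That form is definite, because $I_2$ contains no nonzero square. An orthonormal basis for it gives (B).

*Case $\dim I_2=3$.* Now $\mathcal P_2=e\mathcal V\oplus I_2$. Define a commutative product on $\mathcal V$ by $uv\equiv e\,(u\circ v)$ modulo $I$. Its unit is $e$. It is associative, because $e$ is regular and
$$e^2\big((u\circ v)\circ w\big)\equiv uvw\equiv e^2\big(u\circ(v\circ w)\big).$$
If this algebra has an idempotent $\pi\ne0,e$, then $j=e-2\pi$ satisfies $j^2\equiv e^2$ and $j\neq\pm e$. The derivative of $\kappa_2(v)=v^2/2$ at $e$ is injective, and $\kappa_1$ takes values in the zero space. So Lemma V.7 applies with $m=2$, $v=e$ and $v'=j$.

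The algebra is therefore local. Its dimension is odd, so its residue field is $\mathbb R$ and its maximal ideal $\mathfrak m$ has dimension two. If $\mathfrak m^2=0$, a basis $X,Y$ of $\mathfrak m$ gives (B′). Otherwise, take $Y\in\mathfrak m\setminus\mathfrak m^2$, $X=Y\circ Y$ and $Z=e$. This gives (A).

*A smooth frame.* Near a generic point, $d\psi$ is injective and $I_2$ is a smooth map into a Grassmannian. Each of the three types is a $GL_3(\mathbb R)$-orbit, hence a locally closed submanifold. Their preimages are locally closed and have dense union, so one of them has nonempty interior. A local section of the orbit map supplies the frame there. ∎

We now treat these types using unequal weights. Products of vector fields will denote compositions of differential operators, and a star will denote an unspecified smooth coefficient.

**Proposition V.9.** *In type (A), some point traps two agents.*

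*Proof.* Write
$$XX\psi=*X\psi+\lambda Y\psi+\nu Z\psi,\qquad YX\psi=*X\psi+*Y\psi+\mu Z\psi,$$
and $[X,Y]=*X+*Y+\omega Z$. The vectors $n_1=XZ\psi$ and $n_2=YZ\psi$ are independent modulo $H_1$, and $YY\psi\equiv n_1$.

Reducing the identity $X(YX\psi)-Y(XX\psi)=[X,Y]X\psi$ modulo $H_1$ gives
$$(\mu-\lambda)n_1-\nu n_2\equiv\omega n_1.$$
So $\nu=0$ and $\mu-\lambda=\omega$.

Next, reduce $X(YY\psi)-Y(XY\psi)=[X,Y]Y\psi$ modulo $H_1+\mathbb Rn_1$. The first term satisfies
$$X(YY\psi)\equiv XZX\psi\equiv ZXX\psi\equiv\lambda n_2.$$
The second term is $Y(XY\psi)\equiv(\mu+\omega)n_2$, and the right side is $\omega n_2$. Hence $\lambda-\mu=2\omega$. It follows that $\omega=0$ and $\lambda=\mu$.

If $\lambda$ vanished identically, $\psi$ would map the integral curves of $X$ into lines. We may therefore shrink the open set so that $\lambda\ne0$. By Frobenius' theorem, there are coordinates with $X$ parallel to $\partial_1$ and $\langle X,Y\rangle=\langle\partial_1,\partial_2\rangle$. Give them the weights $(1,2,3)$, and pick a generic point.

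Since $\lambda=\mu\ne0$, we can rescale the coordinates so that $I$ contains $\partial_1^2-\partial_2$ and $\partial_1\partial_2-\partial_3$. Then $\mathcal P/I$ is a graded quotient of $\mathbb R[t]$, with $\partial_k=t^k$. By Lemma V.3(2), it equals $\mathbb R[t]$.

Parameterize $\mathcal V$ by $v=at+bt^2+(r+a^3/3)t^3$. The maps $\kappa_1,\kappa_2,\kappa_3$ take values in zero spaces, and expanding $\log\cosh v$ gives
$$\kappa_4=\frac{b^2}2+ar+\frac{a^4}4,\qquad\kappa_5=br,\qquad\kappa_6=\frac{r^2}2-\frac{a^2b^2}2-\frac{a^6}{30}.$$
Let $r_0=1/\sqrt{15}$. Take $v$ with $(a,b,r)=(1,0,r_0)$, and $v'$ with $(a,b,r)=(0,\sqrt{2r_0+1/2},0)$. Both are mapped to $(r_0+\frac14,0,0)$. The Jacobian determinant at $v$ is $r_0(r_0^2+r_0+\frac15)\ne0$. Lemma V.7 applies with $m=6$. ∎

**Proposition V.10.** *In types (B) and (B′), some point traps two agents.*

*Proof.* Complexify, and put $W=X+iY$. In both types,
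$$WW\psi=*W\psi+*\bar W\psi+\lambda Z\psi\tag{6}$$
for a smooth complex function $\lambda$.

*Step 1: the plane field $\langle X,Y\rangle$ is integrable.* Suppose not. On some open set, $W$, $\bar W$ and $T=[W,\bar W]$ then form a complex frame. Give these letters the weights $1,1,2$. Call an operator of weight $k$ *negligible* if its value on $\psi$ is a smooth combination of the values of nonempty words of weight less than $k$. Left multiples of negligible operators are negligible. Up to terms of lower weight, $T$ and smooth functions commute with every letter.

By (6) and its conjugate, operators of the form $A=W^2-*T$ and $A'=\bar W^2-*T$ are negligible. Put $J=W\bar W+\bar WW$. Up to terms of lower weight,
$$[A,A']=2TJ,\qquad[TJ,A]=-4T^2W^2,\qquad WT^2J-2\bar WT^2W^2=3T^3W.$$
So $TJ$, $T^2W^2$ and $T^3W$ are negligible in turn. By conjugation, so is $T^3\bar W$. Then $WT^3\bar W-\bar WT^3W$ is negligible, and hence so is $T^4$.

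Using $A$, $A'$ and the commutation rule, every word reduces modulo negligible operators to a combination of the words $T^j$, $T^jW$, $T^j\bar W$ and $T^jW\bar W$ of the same weight. Thus every word of weight at least $10$ is negligible. Along any arc, the values on $\psi$ of the finitely many nonempty words of weight at most $9$ then solve a linear system of differential equations. They remain in a fixed finite-dimensional space, contrary to richness.

*Step 2: the weighted relations.* Suppose $\lambda$ vanishes identically. By (6) and Step 1, differentiation along $W$ and $\bar W$ preserves smooth combinations of $W\psi$, $\bar W\psi$ and $W\bar W\psi$. Integral curves of $X$ then have finite-dimensional images, which is impossible. We may therefore shrink the open set so that $\lambda\ne0$.

Choose coordinates with $\langle X,Y\rangle=\langle\partial_1,\partial_2\rangle$. Give them the weights $(1,1,2)$, and pick a generic point $c$. By (6), $I$ contains the real and imaginary parts of $W(c)^2-\lambda_0\partial_3$ for some $\lambda_0\ne0$. Multiply $W$ by a complex constant to make $\lambda_0=1$, and change the first two coordinates linearly to make $W(c)=\partial_1+i\partial_2$.

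Now $\mathcal P/I$ is a graded quotient of $\mathbb R[s,t]/(st)$, with $(\partial_1,\partial_2,\partial_3)=(s,t,s^2-t^2)$. Any further homogeneous relation would force a power of $s$ or of $t$ to vanish, contrary to Lemma V.3(2). So $\mathcal P/I=\mathbb R[s,t]/(st)$.

*Step 3: the trap.* For $v=as+bt+r(s^2-t^2)$, we find
$$\kappa_2=\frac{a^2+b^2}2,\qquad\kappa_3=(ar,\,-br),\qquad\kappa_4=\Big(\frac{r^2}2-\frac{a^4}{12},\ \frac{r^2}2-\frac{b^4}{12}\Big).$$
Take $v=(1,1,0)$ and $v'=(1,-1,0)$. Their common fiber consists of the four points $(\pm1,\pm1,0)$. The derivatives of $\kappa_{<4}(v)-\kappa_{<4}(v')$ with respect to $a$, $r$ and $r'$ are $(1,0,0)$, $(0,1,-1)$ and $(0,-1,-1)$, which are independent. Lemma V.7 applies with $m=4$. ∎

### E. The Impossibility Theorem

**Theorem V.11.** *Consider faithful pair advice in any of the following settings:*

- *(a) $d=3$, with no restriction on $g$;*
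- *(b) $d=2$, and $g(x,y)=G(x-y)$;*
- *(c) $d\ge4$, and $g(Ox,Oy)=g(x,y)$ for all orthogonal $O$.*

*Then the advice is blind, or it has deep traps for every $N\ge3$. In particular, it has traps for every sufficiently large $N$. If $E_N$ vanishes only at coverings for all $N$, the second alternative holds.*

*Proof.* By Lemma V.2, we may assume that $\psi$ is rich. By Lemma V.5, it suffices to find a point that traps two or three agents. In (a), Propositions V.8–V.10 provide one. For (b) and (c), we use standard coordinates, unit weights, a generic point $c\ne0$ and a regular $e$.

(b) The function $G$ is even, so second derivatives of $\psi$ are orthogonal to $H_1$. Therefore $M\in I_2$ exactly when $\|M\psi\|^2=(M^2G)(0)=0$, a condition that does not depend on the point. If a nonzero $M=\sum_av_a^2$ belonged to $I_2$, we would have
$$0=(M^2G)(0)=\sum_{a,b}\|v_av_b\psi\|^2.$$
Then $\psi$ would be affine along some line, contrary to richness. So every nonzero element of $I_2$ is indefinite.

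Regularity gives $\dim I_2\le1$. If $I_2=0$, Lemma V.6 applies. Otherwise, $I_2$ is spanned by $v^2-v'^2$ with $v,v'$ independent. Since $v$ does not divide this quadratic, the derivative of $\kappa_2$ at $v$ is injective. Lemma V.7 applies with $m=2$.

(c) The stabilizer $O(d-1)$ of $c$ preserves the inner products of the derivatives of $\psi$ at $c$. Decompose
$$\mathcal P_2=\mathcal S\oplus c\mathcal V\oplus\mathbb R\Delta_\perp,$$
where $\mathcal S$ consists of the traceless quadratics in directions orthogonal to $c$, and $\Delta_\perp$ is the Laplacian in those directions. The representation $\mathcal S$ is irreducible, and occurs neither in $\mathcal V$ nor in the other two summands. By Schur's lemma, either $I_2\subset c\mathcal V+\mathbb R\Delta_\perp$ or $\mathcal S\psi(c)=0$.

In the first case, choose nonzero orthogonal covectors $\xi,\zeta$ that vanish on $c$ and $e$. This is possible since $d\ge4$, and Lemma V.6 applies.

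In the second case, invariance shows that the intrinsic Hessian of $\psi$ on the sphere of radius $|c|$ equals the metric times an $H$-valued function $\lambda$. Taking the divergence and using the Ricci identity gives
$$d\lambda=(d-1)\,d\lambda+(d-2)|c|^{-2}d\psi,$$
so $d\lambda=-|c|^{-2}d\psi$. Hence $\psi'''=-|c|^{-2}\psi'$ along unit-speed great circles. This contradicts richness. ∎

Theorems IV.2 and V.11 show that, for $d\ge2$, isotropic faithful pair advice without traps exists if and only if $d=2$. Part (b) shows that the planar interaction cannot be made a function of relative position alone.

## VI. Examples

Table I compares several costs for cooperative navigation. For a kernel $g$, the cost is the function $Q$ in the proof of Lemma V.1.

**Table I.** Costs and their traps.

| Cost | Anchor-free | Smooth pair advice | Traps |
|---|---|---|---|
| Anchored distances [1] | No | No | None |
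| Optimal matching distance | Yes | No | None |
| Gaussian kernel, $d\ge2$ | Yes | Yes | Deep, for every $N\ge3$ |
| Smoothed distance kernel $-\sqrt{\epsilon^2+\lvert x-y\rvert^2}$, $d\ge2$ | Yes | Yes | Deep, for every $N\ge3$ |
| Power sums (3), $d=2$ | Yes | Yes | None |

The first two costs have no traps because an agent can always lower them by moving toward its assigned landmark. The next two kernels are strictly conditionally positive definite [24], so their costs vanish only at coverings and Theorem V.11 applies.

For the Gaussian kernel in the plane, $I_2=0$, and Lemma V.6 exhibits the trap. Place the landmarks at $(\pm\delta,t\delta^2)$ and $(0,-2t\delta^2)$, with $t$ large and $\delta$ small. Start the agents at the mirror image of this V in the horizontal axis. Their cost is of order $t^2\delta^8$. Every continuous route to a covering passes through a cost of order at least $t^4\delta^8$.

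## VII. Conclusion

This paper asked whether the anchors in shaping advice for cooperative navigation can be replaced by a smooth pair interaction. In the plane, one analytic interaction has no traps for any team size. In three dimensions, every smooth interaction either gives the optimal potential to configurations that are not coverings, or creates deep traps for every team of at least three agents. Advice without traps in space must therefore use anchors, singular interactions, terms involving more than two bodies, or an interaction that changes with the team size.

Our results do not cover nonsmooth interactions such as $-|x-y|$, or anisotropic interactions in dimension four and above. They also give no bound on the speed of the planar flow, or on the probability of meeting a trap beyond its being positive.

## References

[1] B. Xiao, B. Ramasubramanian, and R. Poovendran, "Shaping advice in deep multi-agent reinforcement learning," arXiv:2103.15941, 2021.

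[2] R. Lowe, Y. Wu, A. Tamar, J. Harb, P. Abbeel, and I. Mordatch, "Multi-agent actor-critic for mixed cooperative-competitive environments," *NeurIPS*, 2017.

[3] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[4] E. Wiewiora, G. Cottrell, and C. Elkan, "Principled methods for advising reinforcement learning agents," *ICML*, 2003.

[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, 1990.

[6] S. Kloder and S. Hutchinson, "Path planning for permutation-invariant multirobot formations," *IEEE Transactions on Robotics*, 2006.

[7] M. Nouiehed and M. Razaviyayn, "Learning deep models: Critical points and local openness," *INFORMS Journal on Optimization*, 2022.

[8] C. L. Liu et al., "Self-healing distributed swarm formation control using image moments," arXiv:2312.07523, 2023.

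[9] J. Chen and H. Garcia de Marina, "Distributed shaping of robot swarms through spatial moments of arbitrary order," arXiv:2611.19272, 2026.

[10] R. Panigrahy, S. Sachdeva, and Q. Zhang, "Convergence results for neural networks via electrodynamics," arXiv:1702.00458, 2017.

[11] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *JMLR*, 2012.

[12] I. Alon, A. Globerson, and A. Wiesel, "On the optimization landscape of maximum mean discrepancy," arXiv:2110.13452, 2021.

[13] S. Boufadène and F.-X. Vialard, "On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy," arXiv:2312.00800, 2023.

[14] M. Rosenzweig, D. Slepčev, and L. Wang, "Wasserstein gradient flows of maximum mean discrepancy with energy kernels," arXiv:2608.01182, 2026.

[15] T. J. Logarajah, J. Knoblauch, and L. Sharrock, "On the optimisation landscape of overparameterised weighted MMD," arXiv:2610.19861, 2026.

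[16] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," *NeurIPS*, 2016.

[17] I. Safran and O. Shamir, "Spurious local minima are common in two-layer ReLU neural networks," *ICML*, 2018.

[18] T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," *NeurIPS*, 2023.

[19] P. Griffiths and J. Harris, "Algebraic geometry and local differential geometry," *Annales Scientifiques de l'École Normale Supérieure*, 1979.

[20] V. Guillemin, D. Quillen, and S. Sternberg, "The integrability of characteristics," *Communications on Pure and Applied Mathematics*, 1970.

[21] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

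[22] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, 2019.

[23] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[24] C. A. Micchelli, "Interpolation of scattered data: Distance matrices and conditionally positive definite functions," *Constructive Approximation*, 1986.
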